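# Robust Learning in Large Markets: Rehearsal, Budgets, and the Cost of Not Knowing the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that learns how to trade on a platform reveals its valuation, and the platform can reprice accordingly. The known defense concerns a single good and begins by trying every action. We give a defense that runs on top of a given learning algorithm in any quasi-linear screening problem with bounded payoffs, finitely many types, an opt-out action, and observed allocations and payments. The learner must have a high-probability regret bound, valid for mixtures of types, against some class of stationary policies. The principal's prior must lie in a known finite set $\Pi$. After briefly running the learner for other valuations, the agent computes a budget that almost never binds against that class. For long enough horizons, the budget holds every adaptive principal within $\varepsilon$ of the optimal static revenue. The added regret is the learner's own learning time multiplied by $\mathrm{poly}(1/\varepsilon)(1+|\Pi|\log|\Pi|)$, with no further dependence on the numbers of goods, types, or actions. In the worst case, the required horizon is linear in $|\Pi|$ up to logarithms. With no knowledge of the prior, it can be exponential in the number of goods. If the agent observes only his payoff, protection can be impossible even with one good.

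## 1 Introduction

Platform markets are large. An advertiser chooses among millions of keywords, and a buyer of cloud services assembles a bundle under a nonlinear tariff. Learning algorithms succeed in such markets because they are selective: they use the firm's valuation to decide where to look. This also tells the platform what the firm wants.

Okumura (2026) shows that the leak is costly. If a buyer has a fixed private value for one good and uses a no-external-regret algorithm, an adaptive seller can take all of his surplus. Okumura also gives a remedy. The buyer samples every action on a schedule that ignores his value, and he leaves if the terms later depart from those samples. The remedy needs a horizon longer than the list of actions, so it is unavailable where selective learning matters most.

We ask whether an agent can protect his information rents in roughly the time he needs to learn. The answer depends on how much he knows about the principal's beliefs. Given that knowledge, the size of the market matters only through the difficulty of learning itself.

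Our main result is a black-box reduction (Theorem 4). Take a bounded quasi-linear screening problem with finitely many types, an opt-out action, and observed outcomes. Take any learner whose regret against a class of stationary principals is at most $R(T)$ with high probability, for every valuation in a convex set containing the types. Let $n$ be the time needed to learn, and to measure payoffs, to accuracy $\varepsilon^2$. If the principal's prior lies in a finite set $\Pi$, we obtain an algorithm with regret at most $R(T)+2T_0$, where

$$T_0=O\big(n\,\varepsilon^{-2}(1+\varepsilon^{-2}|\Pi|\log|\Pi|)\big).$$

Provided $T\ge T_0/\varepsilon$, no strategy of the principal earns more per period than the optimal static revenue plus $8\varepsilon$. For $d$ goods sold under an unknown convex tariff, and a fixed number of candidate priors, this gives $\mathrm{poly}(d)\sqrt T$ regret up to logarithms and vanishing excess revenue.

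The algorithm has a simple form. The agent *rehearses*, running the learner for a few other valuations, and converts what he sees into a budget. He then runs the learner for himself, unchanged, within that budget. The valuations to rehearse come from the Lagrange multipliers of the static screening problem, read as a Markov chain on types. Any move by the principal that raises one type's budget lowers the budgets of others, and the multipliers make these effects cancel. When the prior is uncertain, the agent first plays fictitious types to find out which candidate prior the principal is exploiting.

We complement the reduction with three impossibility results.

1. If the agent observes only his payoff, every algorithm that learns under stationarity permits full surplus extraction, already with one good and enough actions (Theorem 1).
2. Under convex tariffs, an algorithm that learns without knowing the prior permits nearly full extraction, for some prior, until the horizon is exponential in $d$ (Theorem 2).
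3. There are markets where the learning time is bounded but protection takes time linear in $|\Pi|$ (Theorem 3). The reduction's dependence on $|\Pi|$ is therefore optimal up to logarithms.

Section 2 gives an example, and Sections 3 and 4 set out the model and goals. Section 5 contains the impossibility results and Section 6 the reduction. Section 7 converts the revenue bound into a rent guarantee, and Section 8 concludes. Proofs are in the Appendix.

### 1.1 Related literature

■ **Learning against a strategic opponent.** Following Braverman et al. (2018), several papers design learners that hold an opponent to a static benchmark (Deng et al., 2019; Mansour et al., 2022; Arunachaleswaran et al., 2025; Zhao, 2026). There the learner's payoff is known or his type is redrawn each period. The closest work is Okumura (2026), from whom we take the persistent type, the stationary and adaptive principals, the static benchmark, and the use of exit. His algorithm needs no prior and gives an exact asymptotic guarantee for each type, for one good and finitely many actions. He names other payoff and information structures as an open direction. Our results show that his prior-free guarantee cannot be had in large markets at polynomial horizons, and they identify what can be had instead.

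■ **Duality in screening.** The reading of incentive multipliers as a flow follows Cai et al. (2016); see also Rochet and Choné (1998) and Haghpanah and Hartline (2021). Lemma A.1 is the price-discounting argument usually credited to Nisan (see Chawla et al., 2007; Madarász and Prat, 2017). Bergemann et al. (2015) show that a seller can be told a great deal about a buyer without gaining revenue. Our step is to turn a dual flow into an exploration strategy for the buyer. The contrast between known and unknown priors parallels the one for black-box mechanism design (Hartline and Lucier, 2010; Chawla et al., 2012).

■ **Private learning.** Tsitsiklis et al. (2018) and Xu et al. (2021) count the decoy queries needed to hide a learner's target from an observer. Our observer also controls the answers. Moreover, our agent eventually lets his type be seen, and his aim is to make that knowledge unprofitable.

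## 2 A motivating example: a budget that cannot be inflated

An agent values a good at $1/4$ or $1/2$, with equal probabilities. The optimal static revenue is $1/4$ and the full surplus is $3/8$. Each action yields the good with some probability $x$ at some expected payment $p$. There are too many actions to try, but the agent has a learner that finds a nearly optimal one for any given value. We ignore learning errors for now.

■ **Rehearsal.** Whatever his type, the agent first runs the learner briefly as the high type. Let $U\ge0$ be the per-period payoff it reaches. He then sets a per-period budget of $1/2-U$ if he is the high type, and $U$ if he is the low type. Finally he runs the learner for his true value and leaves if he exceeds the budget.

■ **A stationary principal.** The high type again earns $U$, so he pays at most $1/2-U$. The low type settles on terms with $p\le x/4$. These terms would give the high type $x/2-p\ge p$, and no action gives the high type more than $U$. Hence $p\le U$. Neither type exceeds his budget.

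■ **An adaptive principal.** She controls $U$, and she may later identify the type. But she fixes $U$ before knowing the type, so the expected budget is

$$\tfrac12\big(\tfrac12-U\big)+\tfrac12U=\tfrac14.$$

She gains nothing over the static optimum, although the agent never examined most actions.

With many goods there is no single high type to rehearse, and there are too many types to rehearse them all. The problem is to obtain the same cancellation from a few rehearsals.

## 3 Model

### 3.1 The agent's problem

Let $X\subset\mathbb R^d$ be a compact set of allocations containing $0$. Let $V\subset\mathbb R^d$ be a convex set of valuations with $g\cdot x\in[0,1/2]$ for all $g\in V$ and $x\in X$. An *outcome* is a pair $o=(x,p)\in O:=\operatorname{conv}(X)\times[0,1]$, and it gives valuation $g$ the payoff

$$u_g(o):=g\cdot x-p.$$

The agent has a fixed private type $\theta$ in a finite set $\Theta\subset V$. Linearity is only notation, since an allocation can be identified with the vector of its values to the types.

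The action set $\mathcal A$ is an arbitrary measurable space containing an opt-out action $a_0$ and another action $a_1$. A *mechanism* assigns to each action an element of $X\times[0,1]$, and assigns $(0,0)$ to $a_0$. In each of $T\ge2$ periods, the agent chooses an action and the principal simultaneously chooses a mechanism. The agent observes the resulting allocation and payment. The principal observes the action and receives the payment. An *algorithm* assigns a strategy to each type, and the principal knows the algorithm.

### 3.2 Stationary and adaptive principals

An *adaptive* principal may use any strategy $\sigma$. A *stationary* principal draws mechanisms independently from a distribution $\mu$. Write $o_\mu(a)$ for the mean outcome of action $a$, and let $U_\mu(g):=\sup_a u_g(o_\mu(a))$. The *gap* of $a$ for $g$ is $U_\mu(g)-u_g(o_\mu(a))\in[0,3/2]$. A *reference class* $\mathcal E$ is a set of stationary principals.

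**Definition 1** (Base learner). A *base learner* gives a $t$-period strategy $B(g,t)$ for each $g\in V$ and $t\le T$. It has *regret bound* $R$, a nondecreasing function, if against every $\mu\in\mathcal E$ the gaps of its actions sum to at most $R(t)$ with probability at least $1-T^{-2}$.

**Example 1** (Convex tariffs). Here $\mathcal A=X=[0,1]^d$ and $V=\{g\ge0:\sum_i g_i\le1/2\}$. A reference principal has a convex tariff $P:X\to[0,1]$ with $P(0)=0$. An agent who orders $x$ receives it, and pays $1$ with probability $P(x)$ and $0$ otherwise. After rescaling losses, Theorem 2 of Fokkema et al. (2024) gives a base learner with $R(t)=d^2\sqrt t\,\mathrm{polylog}(d,T)$.

**Example 2** (Catalogs). Action $i\in\{1,\dots,d\}$ buys one unit of good $i$, so $X=\{0,e_1,\dots,e_d\}$. A reference principal has a fixed price list in $[0,1]^d$. Let $V=\{g\in[0,1/2]^d:\sum_ig_i\le\Delta/2\}$. A base learner tries the $\min\{d,\lceil\sqrt t\rceil\}$ most valuable goods once each, then keeps the best of them or opts out. Untried goods are worth at most $\Delta/(2\sqrt t)$, so $R(t)=(3+\Delta/2)\sqrt t$ whatever $d$ is.

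## 4 Goal setting: regret and extraction

The *regret* of an algorithm for type $\theta$ against $\mu$ is the expected sum of its gaps. Our first goal is regret close to $R(T)$ for every type and every $\mu\in\mathcal E$.

Our second goal concerns adaptive principals. A *static mechanism* is a family $o_\theta=(x_\theta,p_\theta)\in O$ with $u_\theta(o_\theta)\ge\max\{0,u_\theta(o_{\theta'})\}$ for all $\theta,\theta'\in\Theta$. For a prior $\pi$, let $\mathrm{Rev}(\pi)$ be the largest value of $\sum_\theta\pi(\theta)p_\theta$ over static mechanisms. This function is convex in $\pi$ and at most $1/2$. The *full surplus* is $W(\pi):=\sum_\theta\pi(\theta)\max_{x\in X}\theta\cdot x$.

Let $\bar v(\sigma,\pi)$ be the expected per-period revenue of $\sigma$ when the type is drawn from $\pi$.

**Definition 2** (Extraction-proofness). An algorithm is *$\kappa$-extraction-proof* on a set of priors $\Pi$ if

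$$\bar v(\sigma,\pi)\le\mathrm{Rev}(\pi)+\kappa\qquad\text{for every }\pi\in\Pi\text{ and every }\sigma.$$

The algorithm may depend on $\Pi$, but not on which member is the true prior. A software vendor who knows the distribution of its clients has $|\Pi|=1$. If the platform also sees a private signal about each client, $\Pi$ is the set of its possible posteriors.

## 5 Limits of robust learning

### 5.1 Payoff-only feedback

The low type in Section 2 had to compute the high type's payoff. He cannot do so under the usual bandit feedback, which reports only his own payoff.

**Theorem 1.** *Let there be one good, with $X=\{0,1\}$, $\Theta\subset(0,1/2]$ and $|\mathcal A|\ge|\Theta|+1$. Suppose the agent observes only $\theta x-p$ in each period. If an algorithm has regret $o(T)$ for each type against each stationary principal, then for every $\delta>0$ and all large $T$, some strategy collects at least $\theta-\delta$ per period in expectation from every type $\theta$.*

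The algorithm here may know the prior. The principal identifies the type from a menu that seldom trades. She then replaces "no trade" by "trade at the agent's value," a change he cannot see.

### 5.2 Unknown priors

We return to observed allocations and payments. In Example 1, learning takes time polynomial in $d$. Protection against all priors takes exponentially longer.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $c>0$ such that, for infinitely many $d$, Example 1 has a finite type set with the following property. Suppose $1/c\le T\le e^{cd}$, and an algorithm has regret at most $cT$ for every type against every convex tariff. Then there are a prior $\pi$ with $W(\pi)\ge c$ and a strategy $\sigma$ such that*

$$\mathrm{Rev}(\pi)\le\delta W(\pi)\qquad\text{and}\qquad\bar v(\sigma,\pi)\ge(1-\delta)W(\pi).$$

*The strategy uses only convex tariffs and changes its tariff at most once.*

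The next result measures the cost by the number of candidate priors.

**Theorem 3.** *For every $\delta\in(0,1)$ there are $c>0$ and $\Delta$ such that, for infinitely many $d$, Example 2 has a finite type set and a set $\Pi$ of at most $\Delta d$ priors with the following properties. Each $\pi\in\Pi$ has $\mathrm{Rev}(\pi)=1/4$ and $W(\pi)=3/8$. If $T\le cd$ and an algorithm has regret at most $cT$ for every type against every price list, then $\bar v(\sigma,\pi)\ge3/8-\delta$ for some $\pi\in\Pi$ and some $\sigma$.*

The types are the vertices of an expander graph, and each edge is a candidate prior. To protect an edge, its endpoints must behave alike until the price of their common good is revealed. The proof shows that short runs cannot achieve this on most edges at once.

## 6 Robust algorithms

Fix $\varepsilon\in(0,1/2]$, and put $\eta:=\varepsilon^2$ and $m:=\lceil\varepsilon^{-2}\rceil$. Let the *rehearsal length* $n$ be an integer satisfying

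$$n\ge9\eta^{-2}\ln T\qquad\text{and}\qquad R(t)\le\eta t/4\quad\text{for }n\le t\le T.\tag{1}$$

### 6.1 Computing a budget for a known prior

Let $\pi$ have full support, and let $\varnothing$ stand for non-participation. For weights $\lambda:\Theta\times(\Theta\cup\{\varnothing\})\to\mathbb R_{\ge0}$, define

$$F(\theta):=\sum_{\theta'\in\Theta\cup\{\varnothing\}}\lambda(\theta,\theta'),\qquad I(\theta):=\sum_{\theta'\in\Theta}\lambda(\theta',\theta),\qquad\theta^+:=\sum_{\theta'\in\Theta}\frac{\lambda(\theta',\theta)}{I(\theta)}\,\theta',$$

with $\theta^+:=\theta$ if $I(\theta)=0$. We think of $\lambda(\theta',\theta)$ as the multiplier on the constraint that $\theta'$ not imitate $\theta$. Then $\theta^+\in V$ is the average of the types tempted to imitate $\theta$. Put

$$\Phi(\theta):=\max_{x\in X}\big(F(\theta)\theta-I(\theta)\theta^+\big)\cdot x.$$

**Lemma 1** (Short flows). *There are weights $\lambda$ with*

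$$F=\pi+I,\qquad\sum_\theta F(\theta)\le1/\varepsilon,\qquad\sum_\theta\Phi(\theta)\le\mathrm{Rev}(\pi)+\varepsilon.$$

These weights define a Markov chain that moves from $\theta$ to $\theta'$ with probability $\lambda(\theta,\theta')/F(\theta)$ and stops at $\varnothing$. Started from $\pi$, it takes at most $1/\varepsilon$ steps on average, however many types there are (Lemma A.2).

An *episode* for $(\pi,\theta)$ has three steps.

1. Privately run the chain from $\theta$ until it stops. List the visited types in reverse order as $\tau_1,\dots,\tau_L$, so that $\tau_L=\theta$.
2. For $j=1,\dots,\min\{L,m\}$, play a fresh copy of $B(\tau_j^+,n)$. Let $y_j\in O$ be the average outcome of these $n$ periods.
3. If $L>m$, return the budget $b:=1$. Otherwise put $\hat U(g):=\max\{0,u_g(y_1),\dots,u_g(y_L)\}$ and return

$$b:=\max\big\{p:\ o=(x,p)\in O,\ \ u_\theta(o)\ge\hat U(\theta)-\eta,\ \ u_{\theta^+}(o)\le\hat U(\theta^+)+\eta\big\}.\tag{2}$$

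The maximum exists, because $\theta$'s favorite among $(0,0),y_1,\dots,y_L$ satisfies both constraints. The first constraint says that the agent should do as well as he could with the terms already seen. The second says that his terms should not give $\theta^+$ more than the learner found for $\theta^+$.

**Proposition 1.** *If $\theta$ is drawn from $\pi$, an episode for $(\pi,\theta)$ satisfies $\mathbb E[b]\le\mathrm{Rev}(\pi)+4\varepsilon$ against every strategy of the principal.*

During rehearsal $j$, the principal cannot tell whether the list ends at $\tau_j$. Generous terms relax the second constraint if it does. They tighten the next type's first constraint if it does not. The identity $F=\pi+I$ balances these effects.

### 6.2 An uncertain prior

Let $\Pi$ be finite, with every type in the support of some member. Define

$$C:=\sum_\theta\max_{\pi\in\Pi}\pi(\theta),\qquad\rho(\theta):=\frac1C\max_{\pi\in\Pi}\pi(\theta),\qquad N:=\max\big\{1,\lceil\varepsilon^{-2}C\ln|\Pi|\rceil\big\}.$$

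The quantity $C$ is the Shtarkov (1987) sum of $\Pi$, and $C\le\min\{|\Pi|,|\Theta|\}$.

Our algorithm, *Rehearse-and-Budget*, keeps weights $\nu_s\in\Delta(\Pi)$, starting from the uniform distribution $\nu_1$. Write $\bar\pi_s:=\sum_\pi\nu_s(\pi)\pi$. The agent privately draws $J$ uniformly from $\{1,\dots,N\}$.

**Phase 1 (fictitious types).** For $s=1,\dots,J-1$, draw $\theta_s\sim\rho$ and run an episode for $(\bar\pi_s,\theta_s)$, obtaining $b_s$. Update

$$\nu_{s+1}(\pi)\propto\nu_s(\pi)\,e^{\varepsilon h_s(\pi)/C},\qquad h_s(\pi):=\frac{\pi(\theta_s)}{\rho(\theta_s)}\big(b_s-\mathrm{Rev}(\pi)\big).$$

**Phase 2 (true type).** Run an episode for $(\bar\pi_J,\theta)$, obtaining $b$.

**Phase 3 (learning within the budget).** Play $B(\theta,T')$ in the remaining $T'$ periods. Opt out for good once payments in this phase exceed $(b+\eta)T$, or the cumulative payoff in this phase falls below $-\eta T$.

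Phase 1 shifts weight toward the priors under which the principal is obtaining excessive budgets. It combines Blackwell's (1956) approachability argument with the importance-weighted updates of Auer et al. (2002). The principal cannot distinguish a real episode from a fictitious one of the same type, so the fictitious episodes measure how she would treat the real one.

**Theorem 4** (Main result). *Suppose (1) holds and $T_0:=Nmn\le\varepsilon T$. Then Rehearse-and-Budget has the following properties.*

1. *Its regret is at most $R(T)+2T_0$ for every $\theta\in\Theta$ and every $\mu\in\mathcal E$.*
2. *It is $8\varepsilon$-extraction-proof on $\Pi$.*
3. *Every type earns at least $-2\varepsilon$ per period against every strategy.*

**Corollary 1.** *Suppose $R(t)=\sqrt{Dt}$ with $D\ge\ln T$, and put $\Gamma:=1+C\ln|\Pi|$. If $T\ge2^{16}\Gamma^2D$, there is an algorithm with regret at most $45\sqrt{DT}$ that is $8(\Gamma^2D/T)^{1/16}$-extraction-proof on $\Pi$.*

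In Example 1, $D=\widetilde O(d^4)$. Polynomially many candidate priors therefore require only a polynomial horizon, in contrast with Theorem 2. In the markets of Theorem 3, Theorem 4 reaches any fixed accuracy at $T=O(d\log^2d)$, against a lower bound of order $d$.

**Remark 1.** Both sides of the inequality in Definition 2 are 1-Lipschitz in $\pi$ for total variation. Taking $\Pi$ to be an $\varepsilon$-net of $\Delta(\Theta)$ thus gives $10\varepsilon$-extraction-proofness on all priors, with $C\ln|\Pi|=O(|\Theta|^2\log(|\Theta|/\varepsilon))$. With few types, no knowledge of the prior is needed, whatever the action set.

## 7 Discussion: from revenue to rents

Okumura's criterion is stated in terms of each type's payoff against an optimizing principal. A revenue bound does not directly give this, because a principal can destroy rents at no cost to herself. Once her revenue is bounded, however, a small premium induces her to honor a static mechanism.

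Let $u^*_\kappa(\theta,\pi)$ be the least payoff of $\theta$ in any static mechanism whose revenue under $\pi$ is at least $\mathrm{Rev}(\pi)-\kappa$. Put

$$\ell:=2\lceil\log_2(T|\Pi|)\rceil,\qquad\iota:=(\ell+\lceil\log_2|\Theta|\rceil+1)/T.$$

**Proposition 2.** *Suppose a $T$-period algorithm is $\kappa$-extraction-proof on a finite set $\Pi$, with $0<\kappa\le1/4$ and $\iota<1$. There is a $(T+\ell)$-period algorithm, with regret larger by at most $2\ell$, that has the following property. Suppose a principal with prior $\pi\in\Pi$ comes within $\gamma T$ of her maximal expected total revenue, and let $Tw_\theta$ be type $\theta$'s expected total payoff. Then*

$$\sum_\theta\pi(\theta)\max\big\{0,\ u^*_\kappa(\theta,\pi)-2\kappa-w_\theta\big\}\le\frac{2\gamma+5\iota}{\kappa}.$$

This is an approximate form of no dynamic rent extraction. The shortfalls are averaged under $\pi$, but one type's gain cannot offset another's loss.

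## 8 Conclusion

An agent can protect his rents without inspecting the whole market. If he observes outcomes and has a short list of candidates for the principal's prior, a few runs of his own learner determine a budget that suffices. In the worst case, the required horizon grows with the length of that list at a nearly linear rate.

Several questions remain. We do not know the optimal dependence on $\varepsilon$. Our bounds count periods rather than computation, and finding the flow requires solving a program with about $|\Theta|^2$ variables. Finally, our principal maximizes revenue, and production costs unknown to the agent call for another argument.

# Appendix

## A Preliminaries

We use the maximal Azuma–Hoeffding inequality. If the increments of a martingale started at $0$ lie in predictable intervals of length $3/2$, it exceeds $z$ within $t$ steps with probability at most $\exp(-8z^2/(9t))$. By (1), this probability is at most $T^{-2}$ when $z=\eta t/2$ and $t\ge n$.

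For a family $o_\theta=(x_\theta,p_\theta)\in\operatorname{conv}(X)\times\mathbb R$, put $o_\varnothing:=(0,0)$ and define its *violation*

$$\xi:=\max_{\theta\in\Theta,\ \theta'\in\Theta\cup\{\varnothing\}}\big(u_\theta(o_{\theta'})-u_\theta(o_\theta)\big)\ge0.$$

**Lemma A.1.** *For every such family, prior $\pi$, and $\varepsilon\in(0,1)$,*

$$\sum_\theta\pi(\theta)p_\theta\le\frac{\mathrm{Rev}(\pi)}{1-\varepsilon}+\frac\xi\varepsilon.$$

*Proof.* Offer $(0,0)$ and the options $(x_\theta,(1-\varepsilon)p_\theta)$ with $p_\theta\ge0$. The types' choices form a static mechanism. Suppose $\theta$ chooses the option indexed by $\theta'$. If $p_\theta\ge0$, then $u_\theta(o_{\theta'})+\varepsilon p_{\theta'}\ge u_\theta(o_\theta)+\varepsilon p_\theta$, so $p_{\theta'}\ge p_\theta-\xi/\varepsilon$. If $p_\theta<0$, the same inequality holds because $p_{\theta'}\ge0$. Multiply by $1-\varepsilon$ and average. □

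**Lemma A.2.** *Let $\pi$ have full support and $F=\pi+I$. Then the chain stops almost surely from every state. If $\theta\sim\pi$, the list $\tau_1,\dots,\tau_L$ contains each type $\tau$ an expected $F(\tau)$ times. Given $L\ge j$ and $\tau_1,\dots,\tau_j$, the list ends with probability $\pi(\tau_j)/F(\tau_j)$, and continues with $\theta'$ with probability $\lambda(\theta',\tau_j)/F(\tau_j)$.*

*Proof.* Let $P$ be the transition matrix restricted to $\Theta$. Then $F=\pi+FP$, so $\sum_{i<k}\pi P^i\le F$ for all $k$. Since $\pi$ has full support, $\sum_iP^i$ converges. Hence the chain stops, and $F=\sum_i\pi P^i$ is the vector of expected visits.

Let $w$ be the probability that the chain started at $\tau_j$ visits $\tau_{j-1},\dots,\tau_1,\varnothing$ in succession. The list begins with $\tau_1,\dots,\tau_j$ with probability $F(\tau_j)w$. It equals this sequence with probability $\pi(\tau_j)w$. It begins with $\tau_1,\dots,\tau_j,\theta'$ with probability $F(\theta')P(\theta',\tau_j)w=\lambda(\theta',\tau_j)w$. Taking ratios proves the claim. □

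## B Omitted proofs

### B.1 Proof of Theorem 1

Let $\Theta=\{\theta_1,\dots,\theta_K\}$, and choose distinct actions $a_1,\dots,a_K\ne a_0$. We may assume $\delta<1$; put $\alpha:=\delta/2$. Define $\mu$ as follows. With probability $\alpha$, draw $r$ uniformly from $[0,1/2]$ and give $a_k$ the outcome $(1,r)$ if $r\le\theta_k$. All other outcomes are $(0,0)$.

Type $\theta_k$ earns $2\alpha\int_0^{\theta_l}(\theta_k-r)\,dr$ from $a_l$. This is positive and uniquely maximal at $l=k$. So against $\mu$, he plays actions other than $a_k$ an expected $o(T)$ times.

The principal follows $\mu$ for $\lceil\alpha T\rceil$ periods and lets $a_{\hat k}$ be the most frequent of $a_1,\dots,a_K$. By Markov's inequality, $\hat k=k$ with probability $1-o(1)$. She then continues drawing from $\mu$, but replaces the outcome $(0,0)$ of $a_{\hat k}$ by $(1,\theta_{\hat k})$.

If $\hat k=k$, the replacement changes none of the agent's observations, so his play can be coupled with his play against $\mu$. Revenue per period is at least $(1-\alpha)^2\theta_k-o(1)\ge\theta_k-\alpha-o(1)$. □

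### B.2 Proof of Theorem 2

■ **Types.** Let $K:=\lceil5/\delta\rceil$ and $Z:=\sum_{k=1}^K2^k$. For $k\le K$, put $s_k:=2^{-k}$ and $\pi_k:=2^k/Z$. Define

$$W:=K/Z,\quad\alpha:=1/(4Z),\quad\varrho:=(1-\alpha)^2,\quad\beta:=\min\{s_K/4,\ \delta W/8\},\quad q:=\lceil1/\beta\rceil.$$

Let $d=qM$, and arrange the goods in $M$ groups of $q$. A word $z\in\{1,\dots,q\}^M$ defines the linear function $z(x):=M^{-1}\sum_ix_{i,z_i}$. Let $\Theta$ consist of all the valuations $s_kz$.

Draw a word $z^0$ uniformly. Obtain $z^1,\dots,z^K$ independently from $z^0$ by redrawing each letter uniformly with probability $\alpha$. The prior $\pi$ gives probability $\pi_k$ to $s_kz^k$, so $W(\pi)=W$.

■ **Static revenue.** With probability $1-o(1)$ as $M\to\infty$, every $z^k$ differs from $z^0$ in at most $2\alpha M$ letters. In that case $|s_kz^k(x)-s_kz^0(x)|\le\alpha$ for all $x$. An optimal mechanism for $\pi$ then has violation at most $2\alpha$ for the types $s_kz^0$.

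These types care only about the scalar $z^0(x)\in[0,1]$, so a posted price is optimal for them (Myerson, 1981). It earns $\max_ks_k\sum_{l\le k}\pi_l\le2/Z$. Lemma A.1 with $\varepsilon=1/2$ gives

$$\mathrm{Rev}(\pi)\le4/Z+4\alpha=5/Z\le\delta W.$$

■ **Tariffs.** Let $P_0(x)$ be the average of all $d$ coordinates. Define

$$P_k(x):=\max\{P_0(x),\ (1-\beta)s_kz^k(x)-\beta\},\qquad f_k(x):=z^k(x)-P_0(x).$$

Each $P_k$ is a convex tariff, and $P_k(x)=P_0(x)$ whenever $f_k(x)\le\beta$.

Under $P_k$, type $s_kz^k$ earns at most $\beta s_kz^k(x)+\beta$ from $x$. The bundle consisting of the goods named by $z^k$ earns exactly $\beta s_k+\beta$, because $1/q\le\beta\le(1-\beta)s_k-\beta$. So the gap $G(x)$ is at least $\beta s_k(1-z^k(x))$, and

$$P_k(x)\ge s_k-2\beta-G(x)/\beta.\tag{3}$$

■ **An informed principal.** Suppose she knows $k$. She posts $P_0$ through the first period with $f_k(x_t)>\beta$, and posts $P_k$ afterwards. The agent's observations follow the same conditional laws as under the stationary tariff $P_k$, except possibly in that one period.

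In that period, either $P_k(x_t)=P_0(x_t)$ or $P_0(x_t)<P_k(x_t)\le1/2$. Hence the law of play has density at most $2$ with respect to its law under $P_k$. The expected sum of $G(x_t)$ is therefore at most $2cT$. By (3), she earns at least $s_k-2\beta-2c/\beta-1/T$ per period.

■ **The actual principal.** She posts $P_0$ through the first period with $\max_lf_l(x_t)>\beta$, and then posts $P_l$ for a maximizing $l$.

Fix the true index $k$, and let $x_1,\dots,x_T$ be the agent's orders if $P_0$ were posted throughout. Given $z^k$, these orders are independent of the other words. Also given $z^k$, for $l\ne k$ the letters of $z^l$ are independent. Each copies the corresponding letter of $z^k$ with probability $\varrho$ and is otherwise uniform. Thus $f_l(x_t)$ has conditional mean $\varrho f_k(x_t)$.

By Hoeffding's inequality, except with probability $KT\exp(-2(1-\varrho)^2\beta^2M)$,

$$f_l(x_t)<\varrho f_k(x_t)+(1-\varrho)\beta\le\max\{f_k(x_t),\beta\}\qquad\text{for all }t\text{ and all }l\ne k.$$

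On this event she acts exactly as the informed principal does.

Choose $c>0$ smaller than both $\beta^2/2$ and $(1-\varrho)^2\beta^2/q$. For $1/c\le T\le e^{cd}$, her revenue averaged over the words is at least $W-4\beta-o(1)$. Revenue is at most $1$, and the static bound holds with probability $1-o(1)$. Since $4\beta\le\delta W/2$, for large $M$ some realization of the words satisfies both conclusions. □

### B.3 Proof of Theorem 3

For every $\Delta\ge3$, there are arbitrarily large $\Delta$-regular bipartite graphs whose biadjacency matrix has second singular value at most $\zeta\Delta$, where $\zeta:=2/\sqrt\Delta$ (Marcus et al., 2015). Take one with $d$ vertices on each side. By the expander mixing lemma (Alon and Chung, 1988), a set containing a fraction $f$ of the $2d$ vertices contains at most a fraction $f^2+\zeta f$ of the edges.

Identify the left vertices with the goods. Left vertex $v$ is a type who values good $v$ at $1/4$. Right vertex $w$ is a type who values each adjacent good at $1/2$. All other values are zero. Each edge $(v,w)$ gives the uniform prior on its endpoints, and these priors form $\Pi$.

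Each has full surplus $3/8$. If type $v$ receives good $v$ with probability $x$, he pays at most $x/4$. Type $w$ can then secure $x/4$, so he pays at most $1/2-x/4$. Hence static revenue is at most $1/4$, which a posted price attains.

Call the price list with all prices equal to $1$ *neutral*. For a vertex $y$, let $Q_y(s)$ be the probability that its actions against the neutral list begin with the sequence $s$. For an edge $(v,w)$, define the *overlap*

$$\omega(v,w):=\sum_s\min\{Q_v(s),Q_w(s)\},$$

summing over sequences of length at most $T$ that end with the first purchase of good $v$.

**Lemma B.1.** *For any algorithm and any $\Lambda\in(1,2d]$, the average overlap over the edges is at most $\Lambda T/d+4/\Lambda+2\zeta$.*

*Proof.* Consider a uniform vertex $Y$ together with its $T$ actions against the neutral list. Generate this pair in another order: draw the actions one at a time from their conditional laws, and draw $Y$ last from its posterior. Make each draw with fresh fair coin tosses, almost surely finitely many (Knuth and Yao, 1976).

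Let $\mathcal G_r$ be generated by the first $r$ tosses, and put $Z_r(y):=2d\Pr(Y=y\mid\mathcal G_r)$. Each $Z_r(y)$ is a bounded martingale that starts at $1$, at most doubles at each toss, and ends at $0$ or $2d$. At all times, $\sum_yZ_r(y)=2d$.

Let $\tau_y$ be the first time that $Z_r(y)\ge\Lambda$, and let $S:=\{y:\tau_y<\infty\}$. The martingale stopped at $\tau_y$ ends at $0$ or in $[\Lambda,2\Lambda)$. So for any stopping time $\tau$, on the event that $\tau$ is finite and $\tau\le\tau_y$,

$$\frac{Z_\tau(y)}{2\Lambda}\le\Pr(y\in S\mid\mathcal G_\tau)\le\frac{Z_\tau(y)}\Lambda.\tag{4}$$

Let $f:=|S|/(2d)$. Taking $\tau=0$ gives $\mathbb E[f]\le1/\Lambda$. Taking $\tau=\tau_{y'}$ and summing over $y$ gives

$$\mathbb E[f^2]\le\frac2{(2d)^2}\sum_{y',y}\Pr(\tau_{y'}\le\tau_y<\infty)\le\frac2{(2d)^2}\sum_{y'}\Pr(y'\in S)\frac{2d}\Lambda\le\frac2{\Lambda^2}.$$

By the mixing lemma, the average of $\Pr(v,w\in S)$ over edges is at most $2/\Lambda^2+\zeta/\Lambda$.

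Now fix an edge $(v,w)$. Let $r_v$ be the time at which the first purchase of good $v$ is generated, with $r_v=\infty$ if there is none. If the actions up to that time are $s$, then $Z_{r_v}(y)=Q_y(s)/\Pr(s)$. With $H_r:=\min\{Z_r(v),Z_r(w)\}$, it follows that

$$\omega(v,w)=\mathbb E\big[H_{r_v}\mathbf 1\{r_v<\infty\}\big].$$

If $r_v<\tau_v$, then $H_{r_v}<\Lambda$. For the case $\tau_v\le r_v<\infty$, apply optional stopping to the nonnegative supermartingale $H$. This gives

$$\omega(v,w)\le\Lambda\Pr(r_v<\infty)+\mathbb E\big[H_{\tau_v}\mathbf 1\{v\in S\}\big].$$

On $\{v\in S\}$ we have $H_{\tau_v}\le2\Lambda\Pr(w\in S\mid\mathcal G_{\tau_v})$. This follows from (4) if $\tau_v\le\tau_w$, and from $Z_{\tau_v}(v)<2\Lambda$ otherwise. Therefore

$$\omega(v,w)\le\Lambda\Pr(r_v<\infty)+2\Lambda\Pr(v,w\in S).$$

At most $T$ goods are ever bought, so $\Pr(r_v<\infty)$ averages to at most $T/d$. Averaging over edges completes the proof. □

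Put $\beta:=\delta/4$, $\Lambda:=12/\delta$, $\Delta:=\lceil144/\delta^2\rceil$ and $c:=\delta^2/36$. For large $d$ and $T\le cd$, Lemma B.1 gives an edge $(v,w)$ with overlap at most $\delta$.

The principal with this prior prices every good other than $v$ at $1$. Until good $v$ is bought, she forms in each period the sequence $s$ of past actions followed by a purchase of $v$. She prices $v$ at $1/2-\beta$ if $Q_w(s)>Q_v(s)$, and at $1/4-\beta$ otherwise. After the first purchase she keeps that price.

Call the price *correct* if it equals the agent's value minus $\beta$. Before the first purchase, the agent sees only neutral prices. So the two types' probabilities of first buying $v$ at the incorrect price sum to $\omega(v,w)$.

Outside this event, each type's play can be coupled with his play against the fixed list that has the correct price. Against that list, every action other than buying $v$ has gap at least $\beta$. Such actions therefore occupy an expected fraction at most $c/\beta$ of the periods. Her revenue is at least

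$$3/8-\beta-c/\beta-\omega(v,w)/2\ge3/8-\delta.\qquad\square$$

### B.4 Proof of Lemma 1

Let $\lambda\ge0$ have total mass at most $1/\varepsilon$, and let $o\in(\operatorname{conv}(X)\times\mathbb R)^\Theta$. Define

$$\mathcal L(\lambda,o):=\sum_\theta\pi(\theta)p_\theta+\sum_{\theta,\theta'}\lambda(\theta,\theta')\big(u_\theta(o_\theta)-u_\theta(o_{\theta'})\big).$$

By Lemma A.1, every $o$ satisfies

$$\min_\lambda\mathcal L(\lambda,o)=\sum_\theta\pi(\theta)p_\theta-\frac\xi\varepsilon\le\frac{\mathrm{Rev}(\pi)}{1-\varepsilon}\le\mathrm{Rev}(\pi)+\varepsilon.$$

The function $\mathcal L$ is affine in each argument, both domains are convex, and the domain of $\lambda$ is compact. By Sion's (1958) minimax theorem, some $\lambda$ has $\sup_o\mathcal L(\lambda,o)\le\mathrm{Rev}(\pi)+\varepsilon$. Collecting terms gives

$$\mathcal L(\lambda,o)=\sum_\theta\Big[\big(\pi(\theta)-F(\theta)+I(\theta)\big)p_\theta+\big(F(\theta)\theta-I(\theta)\theta^+\big)\cdot x_\theta\Big].$$

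Payments range over $\mathbb R$, so a finite supremum forces $F=\pi+I$. The supremum then equals $\sum_\theta\Phi(\theta)$. □

### B.5 Proof of Proposition 1

For $m<j\le L$, set $y_j:=(0,0)$. On $\{L\ge j\}$, put $\hat U_j(g):=\max\{0,u_g(y_1),\dots,u_g(y_j)\}$. This function is convex in $g$ and nondecreasing in $j$. Let $b^{(j)}\in[0,1]$ be the value of (2) with $\tau_j$ and $\hat U_j$ in place of $\theta$ and $\hat U$. Then $b\le b^{(L)}+\mathbf 1\{L>m\}$.

Fix $j$ and write $\tau:=\tau_j$. Since $F=\pi+I$, every outcome $o=(x,p)$ satisfies

$$\pi(\tau)p=\big(F(\tau)\tau-I(\tau)\tau^+\big)\cdot x-F(\tau)u_\tau(o)+I(\tau)u_{\tau^+}(o).$$

Apply this to the maximizer defining $b^{(j)}$, and divide by $F(\tau)$:

$$\frac{\pi(\tau)}{F(\tau)}\,b^{(j)}\le\frac{\Phi(\tau)}{F(\tau)}+2\eta-\hat U_j(\tau)+\frac{I(\tau)}{F(\tau)}\hat U_j(\tau^+).\tag{5}$$

Condition on $L\ge j$ and on $\mathcal F_j:=(\tau_1,y_1,\dots,\tau_j,y_j)$. Given the whole list, the law of $y_1,\dots,y_j$ depends only on $\tau_1,\dots,\tau_j$, since the rest of the list has not yet affected play. The continuation probabilities of Lemma A.2 therefore remain valid under this conditioning.

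The left side of (5) is thus $\mathbb E[b^{(j)}\mathbf 1\{L=j\}\mid\mathcal F_j]$. By convexity and monotonicity, the last term of (5) is at most

$$\sum_{\theta'}\frac{\lambda(\theta',\tau)}{F(\tau)}\hat U_j(\theta')\le\mathbb E\big[\hat U_{j+1}(\tau_{j+1})\mathbf 1\{L\ge j+1\}\mid\mathcal F_j\big].$$

Put $A_j:=\mathbb E[\hat U_j(\tau_j)\mathbf 1\{L\ge j\}]$. These numbers are nonnegative and tend to zero. Taking expectations in (5),

$$\mathbb E\big[b^{(j)}\mathbf 1\{L=j\}\big]\le\mathbb E\Big[\Big(\frac{\Phi(\tau_j)}{F(\tau_j)}+2\eta\Big)\mathbf 1\{L\ge j\}\Big]-A_j+A_{j+1}.$$

Sum over $j$. The $A_j$ telescope, and each type $\theta$ occurs an expected $F(\theta)$ times. Hence

$$\mathbb E[b^{(L)}]\le\sum_\theta\Phi(\theta)+2\eta\sum_\theta F(\theta)\le\mathrm{Rev}(\pi)+3\varepsilon.$$

Finally, $\Pr(L>m)\le\mathbb E[L]/m\le\varepsilon$. □

### B.6 Proof of Theorem 4

Phases 1 and 2 last at most $T_0\le T/2$ periods, so $T'\ge n$. Also $T_0\ge3$, $m+5\le T$ and $1/T\le\varepsilon/2$.

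■ **Regret.** Fix $\theta$ and $\mu\in\mathcal E$. Consider the run of $B(\theta,T')$ with the stopping rule removed, and let $\bar o=(\bar x,\bar p)$ be the average of $o_\mu(a_t)$ over that run. By Definition 1, condition (1) and Azuma–Hoeffding, the following hold together except with probability $(m+5)T^{-2}\le1/T$:

- (a) Each rehearsal in Phase 2 has $u_\theta(y_j)\le U_\mu(\theta)+\eta/2$.
- (b) If $L\le m$, the last rehearsal has $u_{\theta^+}(y_L)\ge U_\mu(\theta^+)-3\eta/4$.
- (c) The gaps in the final run sum to at most $R(T')\le\eta T'/4$.
- (d) Payments in the final run total at most $(\bar p+\eta/2)T'$.
- (e) The cumulative payoff in the final run never falls below $-3\eta T'/4$.

For (e), we use (c) and $U_\mu(\theta)\ge0$. If $L\le m$, then (a)–(c) give

$$u_\theta(\bar o)\ge U_\mu(\theta)-\eta/4\ge\hat U(\theta)-\eta,\qquad u_{\theta^+}(\bar o)\le U_\mu(\theta^+)\le\hat U(\theta^+)+\eta.$$

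So $\bar o$ is feasible in (2), and $\bar p\le b$. If $L>m$, then $\bar p\le1=b$.

Payments are nonnegative, so (d) and (e) imply that the stopping rule is never triggered. Regret is therefore at most $\frac32T_0+R(T)+\frac32\le R(T)+2T_0$.

■ **Revenue.** On every path, total payments are at most $T_0+(b+\eta)T+1\le(b+2\varepsilon)T$. It remains to show that $\mathbb E[b]\le\mathrm{Rev}(\pi)+6\varepsilon$ when $\theta\sim\pi\in\Pi$.

Fix $\sigma$, and consider an auxiliary experiment in which Phase 1 runs for $N$ episodes. Let $\mathcal H_s$ be the full history before episode $s$. Let $\beta_s(\theta)$ be the expected budget, given $\mathcal H_s$, if that episode is run for $\theta$. Then

$$e_s(\pi):=\mathbb E[h_s(\pi)\mid\mathcal H_s]=\sum_\theta\pi(\theta)\beta_s(\theta)-\mathrm{Rev}(\pi).$$

The prior $\bar\pi_s$ has full support. Proposition 1, applied to the continuation of $\sigma$, and the convexity of $\mathrm{Rev}$ give

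$$\sum_\pi\nu_s(\pi)e_s(\pi)\le\mathrm{Rev}(\bar\pi_s)+4\varepsilon-\sum_\pi\nu_s(\pi)\mathrm{Rev}(\pi)\le4\varepsilon.\tag{6}$$

Since $\pi(\theta)\le C\rho(\theta)$, we have $|h_s(\pi)|\le C$ and $\mathbb E[h_s(\pi)^2\mid\mathcal H_s]\le\sum_\theta\pi(\theta)^2/\rho(\theta)\le C$. Applying $e^z\le1+z+z^2$, valid for $|z|\le1$, to the sum of the unnormalized weights gives, for each $\pi$,

$$\sum_{s=1}^Nh_s(\pi)\le\frac{C\ln|\Pi|}\varepsilon+\sum_{s=1}^N\sum_{\pi'}\nu_s(\pi')\Big(h_s(\pi')+\frac\varepsilon Ch_s(\pi')^2\Big).$$

Take expectations, divide by $N$, and use (6):

$$\frac1N\sum_{s=1}^N\mathbb E[e_s(\pi)]\le\varepsilon+4\varepsilon+\varepsilon=6\varepsilon.$$

In the actual algorithm, given $J=s$, the history before Phase 2 has the law of $\mathcal H_s$ and is independent of the true type. So the left side above is exactly $\mathbb E[b]-\mathrm{Rev}(\pi)$.

■ **Payoff.** On every path, the agent's total payoff is at least $-T_0-\eta T-1\ge-2\varepsilon T$. □

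### B.7 Proof of Corollary 1

Take $\varepsilon:=(\Gamma^2D/T)^{1/16}\le1/2$ and $n:=\lceil16D\varepsilon^{-4}\rceil$, which satisfies (1). Then $N\le\Gamma\varepsilon^{-2}$, $m\le\frac54\varepsilon^{-2}$ and $n\le17D\varepsilon^{-4}$. Hence

$$T_0\le22\,\Gamma D\varepsilon^{-8}=22\sqrt{DT}\le22\,\varepsilon^8T\le\varepsilon T.$$

Apply Theorem 4. □

### B.8 Proof of Proposition 2

For each $\pi'\in\Pi$, fix an optimal static mechanism $(x^{\pi'}_\theta,p^{\pi'}_\theta)_{\theta\in\Theta}$. Assign to each $\pi'$ a distinct binary string of length $\ell$ with $\ell/2$ ones. There are at least $2^{\ell/2}\ge|\Pi|$ such strings.

■ **The algorithm.** The agent opens by playing $a_1$ for $\ell$ periods and recording which payments are positive. If the record is not an assigned string, he runs the given algorithm.

If the record is the string of $\pi'$, he spells out $\theta$ in $\lceil\log_2|\Theta|\rceil$ periods using $a_0$ and $a_1$. He then plays $a_1$. Call one of these later periods *compliant* if it delivers value at least $\theta\cdot x^{\pi'}_\theta$ for a payment at most $p^{\pi'}_\theta+2\kappa$. He opts out for good after the first noncompliant period.

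Against a stationary principal, each assigned string has probability at most $2^{-\ell}$. So one appears with probability at most $T^{-2}$, and regret rises by at most $2\ell$.

■ **The principal's response.** Divide all totals by $T$. The principal can send the string of $\pi$, deliver the announced type's favorite allocation, and charge $p^\pi_\theta+2\kappa\le1$. This earns at least $\mathrm{Rev}(\pi)+2\kappa-\iota$.

The opening is independent of the type. Call it *good* if it names a mechanism whose revenue under $\pi$ is at least $\mathrm{Rev}(\pi)-\kappa$, and *bad* otherwise. After a bad opening, she expects at most $\mathrm{Rev}(\pi)+\kappa+\iota$.

After a good opening, let $qT$ be the number of compliant periods. She then expects at most $\mathrm{Rev}(\pi)+2\kappa+\iota-2\kappa\,\mathbb E[1-q\mid\text{good}]$. Her near-optimality therefore implies

$$\kappa\Pr(\text{bad})+2\kappa\,\mathbb E\big[(1-q)\mathbf 1\{\text{good}\}\big]\le\gamma+2\iota.$$

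■ **The agent's payoff.** After a good opening, type $\theta$ earns at least $u^*_\kappa(\theta,\pi)-2\kappa-(1-q)-\iota$. After a bad one, he earns at least $-1-\iota$. The average shortfall is thus at most

$$\iota+2\Pr(\text{bad})+\mathbb E\big[(1-q)\mathbf 1\{\text{good}\}\big]\le\frac{2\gamma+5\iota}\kappa.\qquad\square$$
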